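# Sequential Learning for Distributed Multiagent Systems With Private Regularizers: A Square-Root Law for the Minimax Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $K$ networked agents that learn a common weight vector online, such as the output layer of a single hidden layer feedforward neural network (SLFN). Each agent receives its own $A$-Lipschitz convex losses and holds a private convex regularizer. Any two regularizers differ by a $B$-Lipschitz function. Existing regret bounds for this problem grow as $(A+B)\sqrt T$. We give a splitting algorithm that reduces the leading term to $\sqrt{A(A+B)T}$. On a symmetric network with spectral gap $\alpha$ and a domain of diameter $D$, this term is $O\big(KD\alpha^{-1/4}\sqrt{A(A\log K+B)T}\big)$. In each round, an agent uses one subgradient, at most two proximal steps, and one vector per link. The time horizon need not be known. We also prove that, in high dimension, every term of our bound is optimal up to absolute constants among randomized algorithms with proximal access to the regularizers, even if their messages are unrestricted. For strongly convex costs, we determine the optimal coefficient of $\log T$.**

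***Index Terms*—Distributed systems, extreme learning machine (ELM), minimax regret, multiagent optimization, proximal splitting, sequential learning.**

## I. Introduction

### A. Preliminaries

The cost of an agent in a learning network often has two parts. One is a loss on the newest sample, which changes unpredictably. The other is a fixed regularizer, which may encode prior knowledge, stored data, or local requirements. Vanli *et al.* [1] studied this model for the distributed training of SLFNs. Their main theorem bounds the regret of every agent against the best centralized batch solution by

$$O\big(A_0D\,K^{5/4}\alpha^{-1/2}\sqrt T\big),\tag{1}$$

where $A_0$ bounds the subgradients of both the losses and the regularizers.

For a single learner, proximal steps remove the scale of the regularizer from the coefficient of $\sqrt T$ [2]. In a network, the relevant regularizer is a sum of private terms, and no agent can evaluate its proximal map. We determine how much regret this causes. The cost grows as the square root of the disagreement between the regularizers.

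### B. Prior Art and Comparison

The dependence on $K$ and $\alpha$ in (1) is that of distributed online gradient descent [3]. The best bounds we know are due to Wan *et al.* [4]; see [5] for a recent account. For symmetric networks, their algorithm, applied to the sum of the loss and the regularizer, has regret

$$O\big(A_0DK\alpha^{-1/4}\sqrt{T\log K}\big)\quad\text{and}\quad O\big(A_0^2S^{-1}K\alpha^{-1/2}\log K\log T\big)\tag{2}$$

for convex and $S$-strongly convex costs, respectively. Their lower bounds match these up to the factors in $\log K$, but do not distinguish the fixed part of the cost from the changing part.

Distributed composite problems are treated in [6] for a regularizer known to all agents, and online composite methods with $O(\sqrt T)$ regret appear in [7], [8]. For private nonsmooth regularizers, we know of no earlier bound whose coefficient of $\sqrt T$ is sublinear in their scale. Offline, such functions can be minimized with error $O(1/n)$ in $n$ communication rounds [9], [10]. This does not settle the online problem, in which new data keep moving the solution.

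We build on several known ideas. Spreading communication over blocks of rounds follows [4], and Chebyshev mixing follows [9]. Our inner iteration is consensus ADMM with a tracked average, in the spirit of [11], [12]. Carrying both an averaged iterate and a last iterate between subproblems comes from sliding methods [10]. Our lower bounds use alternating chains [13], [9], random frames with flat regions [14], the delay argument of [4], and the adversary of [15]. The main new ingredients are a descent inequality for the tracked iteration whose errors telescope across blocks, and a chain that forces the network to solve a fresh problem in every epoch.

### C. Contributions

1. We replace the leading term of the convex bound in (2) by $KD\alpha^{-1/4}\sqrt{A(A\log K+B)T}$. Our full bound is never worse in order than (1) or (2). For $B\ge A$ and long horizons, it improves on (2) by a factor of order at least $\min\{B/A,\sqrt{(B/A)\log K}\}$.
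2. We require only the *differences* of the regularizers to be Lipschitz. As in [1], the network may be directed and the guarantee holds for every data sequence.
3. We prove matching lower bounds in $A$, $B$, $D$, $K$, $\alpha$, and $T$. In particular, when $A$ and $B$ are comparable, the order in (2) cannot be improved.
4. For strongly convex costs, we replace $A_0^2\log K$ in (2) by $A(A\log K+B)$ and show that this is optimal.

### D. Organization of This Paper

Section II sets up the problem and the splitting routine. Section III states the algorithm and the results, which are proved in Section IV. Section V gives examples, and Section VI concludes.

## II. Problem Description

### A. Notation

Vectors in $\mathbb R^N$ carry the Euclidean norm, and $[a]_+=\max\{a,0\}$. A boldface letter $\mathbf X=[x_1,\dots,x_K]$ denotes a matrix whose $k$th column is held by agent $k$. For such matrices, we use the inner product $\langle\mathbf X,\mathbf Y\rangle=\frac1K\sum_k\langle x_k,y_k\rangle$ and its norm.

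A vector is identified with the matrix that repeats it $K$ times. We write $\bar{\mathbf X}=\frac1K\sum_kx_k$ and $\mathbf X^\perp=\mathbf X-\bar{\mathbf X}$. These two components are orthogonal.

### B. System Overview

At time $t$, agent $k$ chooses $w_{t,k}$ in a convex set $\mathcal W\subset\mathbb R^N$, observes a convex loss $f_{t,k}$, and sends messages that arrive before time $t+1$. In the ELM setting, $N$ is the number of hidden nodes and $f_{t,k}(w)$ is the prediction loss of the SLFN with output weights $w$. The agent also holds a convex regularizer $r_k$. With $f_t=\sum_lf_{t,l}$ and $r=\sum_lr_l$, its regret is

$$\mathrm{Reg}_k(T)=\sum_{t=1}^T[f_t(w_{t,k})+r(w_{t,k})]-\min_{u\in\mathcal W}\sum_{t=1}^T[f_t(u)+r(u)].$$

There are $K\ge2$ agents, and agent $l$ can send to agent $k$ if $C_{lk}>0$. The matrix $C$ is doubly stochastic, with second largest singular value at most $1-\alpha$ for some $\alpha\in(0,1)$.

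A *mixing routine* is a linear map $\mathcal P$, computable in $\tau$ rounds with one vector per link per round, that preserves averages and satisfies

$$\|(\mathcal P\mathbf X)^\perp\|\le\varepsilon\|\mathbf X^\perp\|,\qquad\varepsilon\le1/16.\tag{3}$$

Let $m$ be the least positive integer with $\sqrt K\varepsilon^m\le1$, and put $\Delta=\tau m$. Three standard choices are as follows.

| Routine | Requirement | $\tau$ | $m$ |
|---|---|---|---|
| $\mathbf X\mapsto\mathbf XC^\tau$ | none | $\lceil3/\alpha\rceil$ | $O(\log K)$ |
| Chebyshev mixing | $C$ symmetric | $\lceil5/\sqrt\alpha\rceil$ | $O(\log K)$ |
| Exact averaging | shortest-path trees to and from a root | twice the graph diameter | $1$ |

The first row uses $e^{-3}<1/16$. The second multiplies by $\mathsf T_\tau(C/(1-\alpha))/\mathsf T_\tau(1/(1-\alpha))$, where $\mathsf T_\tau$ is the Chebyshev polynomial. Its denominator is at least $\frac12(1+\sqrt\alpha)^\tau\ge16$.

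### C. Splitting Method With Average Tracking

For a continuous convex function $\varphi$, let

$$\mathrm{prox}_{\gamma\varphi}(y)=\arg\min_{x\in\mathcal W}\big\{\gamma\varphi(x)+\tfrac12\|x-y\|^2\big\}.$$

If $\varphi$ is $\nu$-strongly convex, with $\nu\ge0$, then this point $x$ satisfies

$$\gamma\big[\varphi(x)-\varphi(u)+\tfrac\nu2\|x-u\|^2\big]\le\langle y-x,x-u\rangle,\qquad u\in\mathcal W.\tag{4}$$

For a separable function $\Phi(\mathbf X)=\frac1K\sum_k\varphi_k(x_k)$, the proximal map acts column by column. The routine $\mathrm{Split}(\Phi,\mathbf Y,\gamma,n)$ starts from $\mathbf Y^0=\mathbf Y$ and $\mathbf Q^0=\mathbf V^0=0$. For $i=1,\dots,n$, it computes

$$\begin{aligned}\mathbf X^i&=\mathrm{prox}_{\gamma\Phi}(\mathbf Y^{i-1}),&\mathbf Q^i&=\mathbf Q^{i-1}+\mathbf X^i,\\ \mathbf V^i&=\mathcal P(\mathbf V^{i-1}+\mathbf X^i),&\mathbf Y^i&=2\mathbf V^i-\mathbf V^{i-1}-\mathbf Q^i.\end{aligned}\tag{5}$$

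It returns $\mathbf Z=\mathbf Q^n/n\in\mathcal W^K$ and $\mathbf Y'=\mathbf V^n-\mathbf V^{n-1}$. Only the update of $\mathbf V^i$ requires communication, so the routine takes $\tau n$ rounds.

## III. Distributed Sequential Block Splitting Extreme Learning Machine

The algorithm keeps the weights fixed within blocks of rounds and uses each block to prepare the weights for the next one. With $A$, $B$, and $D$ as in the assumptions below, define

$$G=A+B,\qquad H=Am+B,\qquad n_*=m+\lceil B/A\rceil,\qquad n_j=\min\{2^{j-1}m,\,n_*\},$$

where $n_*=\infty$ if $A=0$. Block $j$ has length $L_j=2\tau n_j$ and ends at time $T_j=L_1+\dots+L_j$. Given a positive nondecreasing sequence $(\omega_j)$, set

$$\theta_1=\frac DG,\qquad\theta_{j+1}=\frac{2L_{j+1}}{\omega_jn_j^2},\qquad R(\mathbf X)=\frac1K\sum_kr_k(x_k).$$

---

**Algorithm 1** Distributed Sequential Block Splitting ELM

Initialize $\mathbf Z_1=\mathbf Y_1=\tilde{\mathbf Z}_1=w_0$ and $\boldsymbol\Gamma_0=\boldsymbol\Gamma_1=0$. In block $j=1,2,\dots$:

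1. Agent $k$ plays $\mathrm{prox}_{\theta_jr_k}(\tilde z_{j,k})$ in every round. If $j\ge2$, it sums the subgradients of its losses at this point to form column $k$ of $\boldsymbol\Gamma_j$.
2. In the first half of the block, the agents compute $(\mathbf Z_{j+1},\mathbf Y_j')=\mathrm{Split}(\Phi_j,\mathbf Y_j,1/(n_j\omega_j),n_j)$, where
$$\Phi_j(\mathbf X)=\langle\boldsymbol\Gamma_{j-1},\mathbf X\rangle+L_{j+1}R(\mathbf X)+\tfrac{\omega_j}2\|\mathbf X-\mathbf Z_j\|^2.$$
3. They set $\mathbf Y_{j+1}=\frac{\omega_j}{\omega_{j+1}}\mathbf Y'_j+\big(1-\frac{\omega_j}{\omega_{j+1}}\big)\mathbf Z_{j+1}$.
4. In the second half of the block, they compute $\tilde{\mathbf Z}_{j+1}=\mathcal P^{n_j}\mathbf Z_{j+1}$.

---

By completing the square, a proximal step for $\Phi_j$ is one proximal step for $r_k$ at each agent. An agent therefore takes at most two proximal steps per round and stores $O(N)$ numbers.

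We make the following assumptions.

1. The set $\mathcal W$ is compact and convex, with diameter $D>0$. The agents share a point $w_0\in\mathcal W$.
2. Each $f_{t,k}$ is convex. At every point of $\mathcal W$, the agent can obtain a subgradient of norm at most $A$.
3. Each $r_k$ is convex and continuous on $\mathcal W$, and each difference $r_k-r_l$ is $B$-Lipschitz there. We have $A+B>0$.
4. The agents know $A$, $B$, and $D$, and use a mixing routine with parameters $\tau$ and $\Delta$.

The subgradient assumption of [1], read on all of $\mathcal W$, gives Assumptions 2 and 3 with $A\le A_0$ and $B\le2A_0$.

**Theorem 1.** *Under Assumptions 1–4, let $\omega_j=25\tau H\sqrt j/D$. For every loss sequence, every agent $k$, and every $T\ge\Delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}_k(T)\le KD\Big[175\sqrt{A(A\Delta+B\tau)T}+B\big(13\Delta+76\,\tau\sqrt{\log_2(2T/\Delta)}\big)\Big].$$

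*For $T<\Delta$, the regret is at most $\frac32K(A+B)DT$.*

Thus the regret is $O(\mathcal B(\tau,\Delta))$, where

$$\mathcal B(d,d')=KD\Big[\sqrt{A(Ad'+Bd)T}+B\big(d'+d\sqrt{\log_2(2T/d')}\big)\Big].$$

Since $\mathcal B(\tau,\Delta)=O(K(A+B)D\sqrt{\Delta T})$, the first two mixing routines recover (1) and the convex bound in (2). The same gain is available under strong convexity.

**Corollary 1.** *Suppose in addition that each $f_{t,k}$ is $F$-strongly convex and each $r_k$ is $(S-F)$-strongly convex, for known $S>0$ and $F\in[0,S]$. With the reformulation and the weights of Section IV-B, Algorithm 1 satisfies, for all $k$ and $T\ge\Delta$,*

$$\mathrm{Reg}_k(T)=O\Big(\frac{KA(A\Delta+B\tau)}S\log\frac{2T}\Delta+K\Delta G\Big(D+\frac GS\Big)\Big).$$

A lower bound involving $B\,T$ must restrict access to the regularizers, since otherwise the agents could broadcast complete descriptions of them. We use the usual oracle model. In an *$M$-query algorithm*, each agent may query its own regularizer $M$ times per round. A query returns either the value and subdifferential at a chosen point of $\mathcal W$, or $\mathrm{prox}_{\theta r_k}(y)$ for chosen $y$ and $\theta$. Each agent sees its whole loss function after playing. Messages and computation are unlimited, and the agents may share a random seed. Algorithm 1 is a 2-query algorithm.

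Distances in the network are lengths of directed paths. For integers $d'\ge d\ge1$, a network is *$(d,d')$-separated at agent $k$* if there are sets $\mathcal V_1,\mathcal V_2$, each containing at least $K/64$ agents, with $\mathrm{dist}(\mathcal V_1,\mathcal V_2)\ge d$ and $\mathrm{dist}(\mathcal V_1,k)\ge d'$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix a network that is $(d,d')$-separated at $k$, and fix $A,B,D,M$ and $T\ge d'$. Let $N$ be sufficiently large, and let $\mathcal W$ be a ball of diameter $D$.*

*(a) For every $M$-query algorithm, there are regularizers and a fixed loss sequence satisfying Assumptions 2 and 3 for which*
$$\mathbb E\,\mathrm{Reg}_k(T)\ge c\,\mathcal B(d,d').$$

*(b) If $D=A/S$ and $T$ is sufficiently large in terms of $d'$ and $B/A$, then for every $M$-query algorithm there is such an instance, with $S$-strongly convex losses, for which*
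$$\mathbb E\,\mathrm{Reg}_k(T)\ge cKA(Ad'+Bd)S^{-1}\ln T.$$

The regularizers in these instances are individually $(B/2)$-Lipschitz. The lower bounds therefore also hold when $B$ bounds the regularizers themselves.

**Corollary 2.** *Let $\alpha\le1/128$ and $K\ge8\alpha^{-3}$. Consider the networks of $K$ agents with gap at least $\alpha$. Put $\tau_\alpha=\alpha^{-1/2}$ if $C$ is required to be symmetric, and $\tau_\alpha=\alpha^{-1}$ otherwise. Let $M\ge2$ and $T\ge c'\tau_\alpha\ln K$, where $c'$ is an absolute constant. In the worst case over these networks, their agents, the dimension, and the domain, the minimax regret of $M$-query algorithms is*

$$\Theta\big(\mathcal B(\tau_\alpha,\tau_\alpha\ln K)\big).$$

## IV. Proofs

### A. Proof of Theorem 1

Fix an agent $k$ and a comparator $u\in\mathcal W$. To reuse the argument for Corollary 1, we allow any positive nondecreasing $(\omega_j)$ and assume that every $r_k$ is $S$-strongly convex, with $S\ge0$. Define the convex function

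$$\Psi(\mathbf Y)=\tfrac12\|\bar{\mathbf Y}-u\|^2+\|\mathbf Y^\perp\|^2\le\|\mathbf Y-u\|^2.$$

We need two lemmas, which are proved in Sections IV-C and IV-D.

**Lemma 1.** *If every $\varphi_l$ is $\nu$-strongly convex, the output of $\mathrm{Split}(\Phi,\mathbf Y,\gamma,n)$ satisfies*

$$n\gamma\big[\Phi(\mathbf Z)-\Phi(u)+\tfrac\nu2\|\mathbf Z-u\|^2\big]+\tfrac{n^2}2\|\mathbf Z^\perp\|^2\le\Psi(\mathbf Y)-\Psi(\mathbf Y').$$

**Lemma 2.** *Let $\mathbf Z\in\mathcal W^K$ and $\delta=\|\mathbf Z^\perp\|$. For each $l$, let $\|v_l-\bar{\mathbf Z}\|\le\delta$ and $w_l=\mathrm{prox}_{\theta r_l}(v_l)$. Let the columns of $\mathbf g$ be subgradients $g_l\in\partial f_{t,l}(w_l)$ of norm at most $A$. Then*

$$\frac{f_t(w_k)+r(w_k)-f_t(u)-r(u)}K\le\langle\mathbf g,\mathbf Z-u\rangle+R(\mathbf Z)-R(u)+\frac{\delta^2}\theta+14\theta G^2.$$

Let $E(T)$ be the regret of agent $k$ against $u$ up to time $T$, divided by $K$. Put $\delta_j=\|\mathbf Z_j^\perp\|$. The definitions give

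$$G\le H,\qquad\tau H\le\Delta G,\qquad L_{j+1}\le4\tau n_j,\qquad\|\boldsymbol\Gamma_j\|\le AL_j\le4\tau H.\tag{6}$$

*Regret within a block.* If $w$ is the point played in block 1, then (4) gives $r_k(w)-r_k(u)\le D^2/(2\theta_1)=GD/2$. Since $r/K-r_k$ is $B$-Lipschitz, each round of this block adds at most $3GD/2$ to $E$. This proves the claim for $T<\Delta$ and shows that $E(T_1)\le3\Delta GD$.

By (3) and $n_j\ge m$, every column of $\tilde{\mathbf Z}_{j+1}$ lies within $\sqrt K\varepsilon^m\delta_{j+1}\le\delta_{j+1}$ of $\bar{\mathbf Z}_{j+1}$. We can therefore sum Lemma 2 over block $j+1$. Substituting $\theta_{j+1}$ and using (6), we obtain

$$\begin{aligned}E(T_{j+1})-E(T_j)\le{}&\langle\boldsymbol\Gamma_{j+1},\mathbf Z_{j+1}-u\rangle+L_{j+1}[R(\mathbf Z_{j+1})-R(u)]\\&+\tfrac12\omega_jn_j^2\delta_{j+1}^2+448\tau^2H^2/\omega_j.\end{aligned}\tag{7}$$

*Progress between blocks.* Define $U_j=\omega_j[\Psi(\mathbf Y_j)+\frac12\|\mathbf Z_j-u\|^2]$, so that $U_j\ge0$ and $U_1\le\omega_1D^2$. Step 3 of the algorithm and the convexity of $\Psi$ give

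$$U_{j+1}\le\omega_j\big[\Psi(\mathbf Y'_j)+\tfrac12\|\mathbf Z_{j+1}-u\|^2\big]+\tfrac32(\omega_{j+1}-\omega_j)\|\mathbf Z_{j+1}-u\|^2.$$

Apply Lemma 1 to $\Phi_j$ with $\nu=\omega_j+SL_{j+1}$, multiply by $\omega_j$, and add the last inequality. With $\eta_j=[3(\omega_{j+1}-\omega_j)-SL_{j+1}]_+$, this yields

$$\begin{aligned}&\langle\boldsymbol\Gamma_{j-1},\mathbf Z_{j+1}-u\rangle+L_{j+1}[R(\mathbf Z_{j+1})-R(u)]+\tfrac12\omega_jn_j^2\delta_{j+1}^2\\&\qquad\le U_j-U_{j+1}-\tfrac{\omega_j}2\|\mathbf Z_{j+1}-\mathbf Z_j\|^2+\tfrac12\eta_jD^2.\end{aligned}\tag{8}$$

*Effect of the delay.* The subgradient sums in (7) and (8) are two blocks apart. We shift the index, use $\boldsymbol\Gamma_0=\boldsymbol\Gamma_1=0$, and bound the last two terms by (6):

$$\begin{aligned}\sum_{j<J}\langle\boldsymbol\Gamma_{j+1}-\boldsymbol\Gamma_{j-1},\mathbf Z_{j+1}-u\rangle&\le\sum_{j=2}^{J-2}\langle\boldsymbol\Gamma_j,\mathbf Z_j-\mathbf Z_{j+2}\rangle+8\tau HD\\&\le8\tau H\sum_{j<J}\|\mathbf Z_{j+1}-\mathbf Z_j\|+8\tau HD\\&\le\sum_{j<J}\Big[\frac{\omega_j}2\|\mathbf Z_{j+1}-\mathbf Z_j\|^2+\frac{32\tau^2H^2}{\omega_j}\Big]+8\Delta GD.\end{aligned}$$

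Summing (7) and (8) over $j<J$ now gives

$$E(T_J)\le11\Delta GD+\omega_1D^2+\frac{D^2}2\sum_{j<J}\eta_j+480\tau^2H^2\sum_{j<J}\frac1{\omega_j}.$$

The right side is nonnegative and nondecreasing in $J$.

Suppose that $T=T_{J-1}+\lambda L_J$, where $0<\lambda\le1$ and $T_0=0$. Complete block $J$ with zero losses. Within this block, the regularizers contribute the same amount to $E$ in each round, and each loss contributes at most $AD$ in absolute value. Hence

$$E(T)\le(1-\lambda)E(T_{J-1})+\lambda E(T_J)+2\lambda(1-\lambda)AL_JD.$$

The last term is at most $2\Delta GD$ by (6). For every $T$ in block $J$, we thus have

$$E(T)\le13\Delta GD+\omega_1D^2+\frac{D^2}2\sum_{j<J}\eta_j+480\tau^2H^2\sum_{j<J}\frac1{\omega_j}.\tag{9}$$

*Choice of weights.* Take $S=0$ and $\omega_j=25\tau H\sqrt j/D$. The two middle terms of (9) total at most $\frac32\omega_JD^2$, and $\sum_{j<J}j^{-1/2}\le2\sqrt J$. Therefore

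$$E(T)\le13\Delta GD+76\tau HD\sqrt J.$$

Put $\Lambda=\log_2(2T/\Delta)$. A block with $n_j<n_*$ has length $2^j\Delta$, so at most $\Lambda-1$ such blocks end before time $T$. Every other block has length $2\tau n_*\ge2\tau H/A$. Thus $J\le\Lambda+AT/(2\tau H)$. Since $\tau H=A\Delta+B\tau$,

$$\tau H\sqrt J\le A\Delta\sqrt\Lambda+B\tau\sqrt\Lambda+\sqrt{A(A\Delta+B\tau)T/2}.$$

Finally, $A\Delta\sqrt\Lambda\le A\sqrt{2\Delta T}$ and $A\Delta\le A\sqrt{\Delta T}$. The theorem follows because $13+76(\sqrt2+1/\sqrt2)<175$. $\square$

### B. Proof of Corollary 1

Move the term $\frac F2\|w-w_0\|^2$ from each loss into the regularizer. This changes neither the regret nor $B$, and it makes each regularizer $S$-strongly convex. Proximal steps for the new regularizer are proximal steps for $r_k$.

Strong convexity and Assumption 2 give $F\|w-v\|^2\le2A\|w-v\|$ on $\mathcal W$, so $FD\le2A$. The new losses therefore satisfy Assumption 2 with $3A$, which we rename $A$.

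Choose

$$\omega_j=\Delta G/D+S(T_j-T_1)/3.$$

Then $\eta_j=0$, and both $\omega_1D^2$ and $\tau^2H^2/\omega_1$ are at most $\Delta GD$. For $j\ge2$, we have $\omega_j\ge ST_j/6$.

If $n_j<n_*$, then $T_j\ge2^j\Delta$. The $i$th block with $n_j=n_*$ ends no earlier than time $2\tau Hi/A$, and at most $T/\Delta$ such blocks end before $T$. Hence

$$\sum_{2\le j<J}\frac{\tau^2H^2}{\omega_j}\le\frac{6\tau^2H^2}S\Big(\frac1\Delta+\frac{A\Lambda}{2\tau H}\Big)\le\frac{6\Delta G^2+3A(A\Delta+B\tau)\Lambda}S.$$

Substituting this in (9) proves the corollary. $\square$

### C. Proof of Lemma 1

Since $\mathcal P$ preserves averages, (5) gives $\bar{\mathbf V}^i=\bar{\mathbf Q}^i$. It follows that $\bar{\mathbf Y}^i=\bar{\mathbf X}^i$ for $i\ge1$, and that $\bar{\mathbf Y}'=\bar{\mathbf Y}^n$.

Write $\mathbf x_i$, $\mathbf q_i$, and $\mathbf v_i$ for the $\perp$ components of $\mathbf X^i$, $\mathbf Q^i$, and $\mathbf V^i$. Then $(\mathbf Y^i)^\perp=\mathbf e_i-\mathbf q_i$, where $\mathbf e_0=\mathbf Y^\perp$ and $\mathbf e_i=2\mathbf v_i-\mathbf v_{i-1}$ for $i\ge1$. By (4) and $\mathbf q_i=\mathbf q_{i-1}+\mathbf x_i$,

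$$\begin{aligned}&\gamma\big[\Phi(\mathbf X^i)-\Phi(u)+\tfrac\nu2\|\mathbf X^i-u\|^2\big]\\&\quad\le\langle\bar{\mathbf Y}^{i-1}-\bar{\mathbf Y}^i,\bar{\mathbf Y}^i-u\rangle+\langle\mathbf e_{i-1}-\mathbf q_i,\mathbf x_i\rangle\\&\quad\le\tfrac12\big(\|\bar{\mathbf Y}^{i-1}-u\|^2-\|\bar{\mathbf Y}^i-u\|^2\big)+\tfrac12\big(\|\mathbf q_{i-1}\|^2-\|\mathbf q_i\|^2-\|\mathbf x_i\|^2\big)+\langle\mathbf e_{i-1},\mathbf x_i\rangle.\end{aligned}\tag{10}$$

Let $\chi^2=\sum_{i=1}^n\|\mathbf x_i\|^2$ and $\beta^2=\sum_{i=1}^n\|\mathbf v_i\|^2$. By (3), $\|\mathbf v_i\|\le(\|\mathbf v_{i-1}\|+\|\mathbf x_i\|)/16$. Minkowski's inequality gives $\beta\le(\beta+\chi)/16$, so $\beta\le\chi/15$. Consequently,

$$\sum_{i=1}^n\langle\mathbf e_{i-1},\mathbf x_i\rangle\le\|\mathbf Y^\perp\|^2+\tfrac14\chi^2+3\beta\chi\le\|\mathbf Y^\perp\|^2+\tfrac9{20}\chi^2.$$

Also, $\|(\mathbf Y')^\perp\|^2=\|\mathbf v_n-\mathbf v_{n-1}\|^2\le2\beta^2\le\chi^2/20$. Together, these show that

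$$\sum_{i=1}^n\langle\mathbf e_{i-1},\mathbf x_i\rangle-\tfrac12\chi^2\le\|\mathbf Y^\perp\|^2-\|(\mathbf Y')^\perp\|^2.$$

The right sides of (10) therefore sum to at most $\Psi(\mathbf Y)-\Psi(\mathbf Y')-\frac12\|\mathbf q_n\|^2$. Since $\mathbf q_n=n\mathbf Z^\perp$, Jensen's inequality applied to the left sides completes the proof. $\square$

### D. Proof of Lemma 2

Write $z=\bar{\mathbf Z}$, $\xi=\|w_k-z\|$, and $\bar r=r/K$. Each $\bar r-r_l$ is $B$-Lipschitz, and $\frac1K\sum_l\|z_l-z\|\le\delta$.

By (4), $\theta[r_k(w_k)-r_k(z)]\le\delta\xi-\xi^2\le(\delta^2-\xi^2)/2$. Convexity and the identity $\sum_l(\bar r-r_l)(z)=0$ give

$$\bar r(z)\le\frac1K\sum_l\bar r(z_l)=R(\mathbf Z)+\frac1K\sum_l\big[(\bar r-r_l)(z_l)-(\bar r-r_l)(z)\big]\le R(\mathbf Z)+B\delta.$$

Hence

$$\bar r(w_k)\le R(\mathbf Z)+B\delta+B\xi+\frac{\delta^2-\xi^2}{2\theta}.\tag{11}$$

Next, add (4) for $w_l$ with comparator $w_k$ to (4) for $w_k$ with comparator $w_l$. This gives

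$$\|w_l-w_k\|^2\le\langle v_l-v_k,w_l-w_k\rangle+\theta B\|w_l-w_k\|,$$

so $\|w_l-w_k\|\le2\delta+\theta B$. By Assumption 2,

$$f_{t,l}(w_k)-f_{t,l}(u)\le\langle g_l,z_l-u\rangle+2A\|w_l-w_k\|+A\xi+A\|z-z_l\|.$$

Average this over $l$ and add (11). The normalized regret exceeds $\langle\mathbf g,\mathbf Z-u\rangle+R(\mathbf Z)-R(u)$ by at most

$$\Big(G\xi-\frac{\xi^2}{2\theta}\Big)+2\theta AB+5G\delta+\frac{\delta^2}{2\theta}.$$

Each of the first two terms is at most $\theta G^2/2$, and $5G\delta\le\delta^2/(2\theta)+25\theta G^2/2$. The lemma follows. $\square$

### E. Proof of Theorem 2

We work on the unit ball. Replacing each function $\varphi(w)$ by $\frac D2\varphi(2w/D)$ preserves Lipschitz constants and multiplies the regret by $D/2$. Our instances are random and independent of the algorithm's seed, so averaging yields a fixed instance. We repeatedly use that an observation of agent $l$ in round $t$ cannot affect another agent $l'$ before round $t+\mathrm{dist}(l,l')$.

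*1) The chain construction.* Fix $\zeta\in(0,1)$. For $i=1,\dots,p$, choose positive integers $b_i$ and $t_i$, and put $\ell_i=2b_i$. Let $\{e_{i,s}:1\le i\le p,\ 0\le s\le\ell_i\}$ be a uniformly random orthonormal family.

Chain $i$ has a *head* $h_i(w)$, which is either $\langle e_{i,0},w\rangle$ or a constant. In the latter case we require $t_i=1$. The *links* of the chain are

$$a_{i,1}(w)=\frac{h_i(w)}{\sqrt{\ell_i}}-\langle e_{i,1},w\rangle,\qquad a_{i,s}(w)=\langle e_{i,s-1}-e_{i,s},w\rangle\quad(2\le s\le\ell_i).$$

The agents of $\mathcal V_1$ hold the regularizer

$$\rho_1(w)=\frac B3\Big(\sum_i\sum_{s\text{ odd}}[a_{i,s}(w)-\zeta]_+^2\Big)^{1/2}.$$

The agents of $\mathcal V_2$ hold $\rho_2$, defined in the same way with even $s$. All other regularizers are zero. These functions are convex and nonnegative. The gradients of links of equal parity are orthogonal and have norm at most $\sqrt2$, so each regularizer is $(B/2)$-Lipschitz.

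The following lemma is proved in Section IV-G.

**Lemma 3.** *Suppose that the losses of round $t$ are functions of the orthonormal family that do not involve $e_{i,0}$ when $t<t_i$, and do not involve $e_{i,s}$ with $s\ge1$ when $t<t_i+b_id$. If $N$ is sufficiently large, then with probability at least $1-\zeta$,*

$$\frac{r(w_{t,k})}K\ge\frac{B[h_i(w_{t,k})]_+}{384\,b_i}-Bb_i\zeta\qquad\text{for all }i\text{ and all }t\le T\text{ with }t<t_i+b_id.$$

The regret is bounded in absolute value by $2KT(A+B)$. The contributions of the failure event and of the terms $Bb_i\zeta$ therefore vanish as $\zeta\to0$. We omit them below, which costs at most a factor of two for small $\zeta$.

For a chain with a nonconstant head, define

$$u_i=e_{i,0}+\ell_i^{-1/2}\sum_{s=1}^{\ell_i}e_{i,s}.$$

These vectors are orthogonal and have squared norm 2. If no head is constant, all links vanish on their span.

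For part (a), it suffices to force each of four terms separately.

*2) The term $KA\sqrt{d'T}$.* Divide time into $p=\lceil T/d'\rceil$ epochs of length $d'$, the last possibly shorter. Take a random orthonormal family $e_1,\dots,e_p$. In epoch $i$, give the agents of $\mathcal V_1$ the loss $-A\langle e_i,w\rangle$. All other costs are zero.

The plays of agent $k$ in epoch $i$ do not depend on the sign of $e_i$, so their expected cost is zero. The comparator $p^{-1/2}\sum_ie_i$ gives expected regret at least $KAT/(64\sqrt p)\ge KA\sqrt{d'T/2}/64$.

*3) The term $KBd'$.* Use zero losses, and give only the agents of $\mathcal V_1$ the regularizer $-\frac B2\langle e,w\rangle$, where $e$ is a random unit vector. The regret against $e$ is nonnegative in every round. The first $d'$ plays of agent $k$ are independent of $e$. The expected regret is therefore at least $KBd'/128$.

*4) The term $KBd\sqrt{\log_2(2T/d')}$.* Use zero losses and $p=1+\lfloor\log_2(T/d)\rfloor$ chains, with $t_i=1$, $b_i=2^{i-1}$, and $h_i=p^{-1/2}$. All links vanish at the unit vector $\sum_i(p\ell_i)^{-1/2}\sum_{s\ge1}e_{i,s}$.

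Put $b_0=0$. For each $i$, apply Lemma 3 to the rounds $b_{i-1}d<t\le b_id$, of which there are at least $b_id/2$. The regret is at least

$$K\sum_{i=1}^p\frac{b_id}2\cdot\frac B{384\,b_i\sqrt p}=\frac{KBd\sqrt p}{768}.$$

This gives the term, because $p\ge\frac12\log_2(2T/d')$.

*5) The term $K\sqrt{ABdT}$.* Assume $A>0$, and let $b=\lfloor B/(384A)\rfloor$. If $b=0$, then $\sqrt{ABdT}\le20A\sqrt{d'T}$ and step 2 suffices. If $bd>T$, then $\sqrt{ABdT}\le Bd$ and step 3 suffices.

Otherwise, use $p=\lceil T/(bd)\rceil\le2T/(bd)$ chains with nonconstant heads, $b_i=b$, and $t_i=(i-1)bd+1$. In the epoch $t_i\le t<t_i+bd$, every agent receives the loss $-Ah_i(w)$.

Since $B/(384b)\ge A$, Lemma 3 shows that agent $k$ has nonnegative total cost in every round. The unit vector $(2p)^{-1/2}\sum_iu_i$ has cost $-KA/\sqrt{2p}$ in every round. Using $b\ge B/(768A)$, we obtain regret at least

$$\frac{KAT}{\sqrt{2p}}\ge\frac{KA}2\sqrt{bdT}\ge\frac K{56}\sqrt{ABdT}.$$

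This proves (a).

*6) Strongly convex losses.* We use losses $\frac A4\|w-y\|^2$ with centers $\|y\|\le1$. They satisfy Assumption 2 and become $S$-strongly convex after scaling to diameter $A/S$. We also use the following identity. If $\mu_i$ is the mean of $y_1,\dots,y_i$ and $\mu_0=0$, then

$$\sum_{i=1}^p\|y_i-\mu_p\|^2=\sum_{i=1}^p\Big(1-\frac1i\Big)\|y_i-\mu_{i-1}\|^2.\tag{12}$$

Write $\mathcal H_p=\sum_{i\le p}1/i$.

First take zero regularizers and $p=\lfloor T/d'\rfloor$ epochs of length $d'$. With $e_i$ as in step 2, set $y_i=\mu_{i-1}+e_i/2$. Then $\mu_i=\sum_{j\le i}e_j/(2j)$ and $\|y_i\|\le1$. The agents of $\mathcal V_1$ have center $y_i$ in epoch $i$, and center $\mu_p$ after the last epoch. All other agents have center zero.

With $\kappa=|\mathcal V_1|/K$, the global loss in epoch $i$ is $\frac{KA}4\|w-\kappa y_i\|^2$ plus a constant. Sign symmetry of $e_i$ gives $\mathbb E\|w_{t,k}-\kappa y_i\|^2\ge\kappa^2/4$ during this epoch. The comparator $\kappa\mu_p$ is optimal in the leftover rounds. By (12), the expected regret against it is at least $KAd'\kappa^2\mathcal H_p/16$.

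If $b=0$, this suffices. Otherwise, use the chains of step 5 with $p=\lfloor T/(bd)\rfloor$, and now set

$$\mu_i=\sum_{j\le i}\frac{u_j}{4j},\qquad y_i=\mu_{i-1}+\frac{e_{i,0}}2.$$

Again $\|y_i\|\le1$. Every agent has center $y_i$ in epoch $i$, and center $\mu_p$ afterwards. These losses meet the condition of Lemma 3.

In epoch $i$, we have $\frac A4\|w-y_i\|^2\ge\frac A4(h_i(w)-\frac12)^2\ge\frac A{16}-\frac A4h_i(w)$. By Lemma 3, agent $k$ therefore pays at least $KA/16$ per round.

The projection of $y_i$ onto the span of the $u_j$ is $\mu_{i-1}+u_i/4$, and the residual has squared norm $1/8$. The projections have running means $\mu_i$. Applying (12) to them gives

$$\sum_{i=1}^p\|y_i-\mu_p\|^2=\frac p4-\frac{\mathcal H_p}8.$$

Since $r(\mu_p)=0$, the regret against $\mu_p$ is at least $KAbd\,\mathcal H_p/32$.

For large $T$, both constructions have $\mathcal H_p\ge\frac12\ln T$. We take the larger of the two bounds, use $Ab\ge B/768$, and multiply by the scale $A/(2S)$. This proves (b). $\square$

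### F. Proof of Corollary 2

The upper bound is Theorem 1 with the first two mixing routines. For the lower bound, let $q\ge2$ be an integer with $K\ge64q^3$. We arrange the agents in levels $0,1,2,\dots$ of sizes

$$s_1=\lfloor K/(2q)\rfloor,\qquad s_{i+1}=\lfloor(1-1/q)s_i\rfloor\quad(i\ge1),\qquad s_0=K-\sum_{i\ge1}s_i,$$

and discard the empty levels. For $i\ge1$, summing geometric series and using $(1-1/q)^q\ge1/4$ gives

$$\sum_{j\ge i}s_j\le qs_i,\qquad s_i\ge4^{-i/q}\frac K{2q}-q.\tag{13}$$

Thus level 0 contains at least $K/2$ agents, and levels $q,\dots,2q-1$ together contain at least $K/64$. Let $d'=\lceil\frac q6\log_2K\rceil\ge q$. Level $d'$ is nonempty, because $4^{d'/q}\le2K^{1/3}<K/(2q^2)$.

Let $\Pi$ be a Markov chain on the levels that has stationary law $\pi_i=s_i/K$ and moves up by at most one level per step. For $l$ in level $i$ and $l'$ in level $j$, put $C_{ll'}=\Pi_{ij}/s_j$. Then $C$ is doubly stochastic, and it is symmetric if $\Pi$ is reversible. Its second singular value is the norm of $\Pi$ on the mean-zero functions in $L^2(\pi)$. The network is $(q,d')$-separated at every agent of level $d'$.

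*Symmetric case.* Take $\Pi_{i+1,i}=1/4$ and $\Pi_{i,i+1}=s_{i+1}/(4s_i)$, with the remaining mass on the diagonal. This chain is reversible and lazy, so its eigenvalues are nonnegative.

Consider a cut, and let $i$ be the lowest level on the side not containing level 0. The stationary flow across the cut is at least $\pi_i/4$, and that side has mass at most $q\pi_i$ by (13). The conductance is therefore at least $1/(4q)$. Cheeger's inequality [16] states that the spectral gap of a reversible chain is at least half the square of its conductance. The gap is thus at least $1/(32q^2)$, and we take $q=\lfloor(32\alpha)^{-1/2}\rfloor$.

*General case.* We use a version of the winning-streak chain [16]. Take $\Pi_{i,i+1}=s_{i+1}/s_i$ and $\Pi_{i,0}=1-s_{i+1}/s_i\ge1/q$. For mean-zero $\phi$, the conditional variance formula gives

$$\|\phi\|_\pi^2-\|\Pi\phi\|_\pi^2=\sum_i\pi_{i+1}\Pi_{i,0}(\phi_{i+1}-\phi_0)^2\ge\frac1q\|\phi\|_\pi^2.$$

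The gap is thus at least $1/(2q)$, and we take $q=\lfloor1/(2\alpha)\rfloor$.

In both cases, $q\ge2$, $K\ge64q^3$, $q=\Theta(\tau_\alpha)$, and $d'=\Theta(\tau_\alpha\ln K)$. Theorem 2(a) completes the proof. $\square$

On the same networks, Theorem 2(b) matches the coefficient of $\log T$ in Corollary 1.

### G. Proof of Lemma 3

Give link $(i,s)$ the activation time $t_{i,s}=t_i+\lfloor s/2\rfloor d$. In the *ideal execution*, the queries of round $t$ are answered after deleting all links with $t_{i,s}>t$ from the regularizers. We may assume that the algorithm is defined for arbitrary oracle answers. The *location* of a query is the queried point for a first-order query, and the returned point for a proximal query. Every location lies in the unit ball.

Suppose that an agent holds link $(i,s)$ and makes a query in round $t<t_{i,s}$ of the ideal execution. We claim that its location is determined by the seed and the vectors of the family other than $e_{i,s-1}$ and $e_{i,s}$.

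These two vectors do not occur in the losses up to round $t$. Among the links, they occur only in those of chain $i$ numbered $s-1$, $s$, and $s+1$, and the last two are inactive. If $s$ is odd, link $s-1$ is absent or also inactive. If $s$ is even, link $s-1$ is held by $\mathcal V_1$ and becomes active in round $t_{i,s}-d$. It cannot affect the querying agent, which lies in $\mathcal V_2$, before round $t_{i,s}$. This proves the claim.

Similarly, an ideal play in a round $t<t_{i,\ell_i}=t_i+b_id$ is determined without $e_{i,\ell_i}$.

Let $N_0$ be the size of the family. Given all its other vectors, a vector $e$ of the family is uniform on the unit sphere of a subspace of dimension $N-N_0+1$. Hence, for a point $x$ of the unit ball determined without $e$,

$$\Pr\{|\langle e,x\rangle|\ge\zeta/2\}\le\frac4{\zeta^2(N-N_0+1)}.$$

We have identified at most $KT(M+1)N_0$ such pairs $(e,x)$. For large $N$, with probability at least $1-\zeta$, all of them satisfy $|\langle e,x\rangle|<\zeta/2$.

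On this event, at the location $x$ of any query, every deleted link of the querying agent satisfies $a_{i,s}(x)<\zeta$. Its true and truncated regularizers therefore agree in a neighborhood of $x$. They have the same value and subdifferential at $x$. They also have the same proximal point, since a local minimizer of the strongly convex proximal objective is its unique minimizer. By induction over the queries, the true and ideal executions coincide.

Finally, let $w=w_{t,k}$ with $t<t_i+b_id$. The links telescope:

$$\sum_sa_{i,s}(w)=\frac{h_i(w)}{\sqrt{\ell_i}}-\langle e_{i,\ell_i},w\rangle\ge\frac{h_i(w)}{\sqrt{\ell_i}}-\zeta.$$

By the Cauchy–Schwarz inequality,

$$\frac{r(w)}K\ge\frac{\rho_1(w)+\rho_2(w)}{64}\ge\frac B{192\sqrt{\ell_i}}\sum_s\big(a_{i,s}(w)-\zeta\big)\ge\frac{Bh_i(w)}{384\,b_i}-Bb_i\zeta.$$

Together with $r\ge0$, this proves the lemma. $\square$

## V. Examples

The following examples are consequences of the theorems. We report no numerical experiments, and the constants have not been optimized.

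### A. Common Regularizer

If all agents use the same penalty, as in the experiments of [1], then $B=0$. Theorem 1 gives $O(KAD\sqrt{\Delta T})$ regardless of the weight of the penalty, even if the penalty is not Lipschitz.

### B. Stored Private Data

Suppose that the hidden layer outputs have norm at most one and that the loss is the absolute or hinge loss. Let $r_k$ be the total loss on $n$ samples stored at agent $k$. Then $A=1$ and we may take $B=2n$.

On a fixed network, (1) and (2) give $O(n\sqrt T)$. Theorem 1 gives $O(\sqrt{nT}+n\sqrt{\log T})$. For $n$ of order $\sqrt T$, the earlier bounds are linear in $T$, while ours is $O(T^{3/4})$.

### C. Paths, Cycles, and Grids

Large paths, cycles, and square grids are $(d,d)$-separated at every agent, with $d$ proportional to the graph diameter. Exact averaging has $\tau=\Delta=O(d)$. In high dimension, Theorems 1 and 2 therefore give every agent of these networks the minimax regret

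$$\Theta\Big(KD\Big[\sqrt{A(A+B)\,dT}+Bd\sqrt{\log(2T/d)}\Big]\Big),\qquad T\ge\Delta.$$

## VI. Conclusion

We determined the high-dimensional minimax regret of the distributed composite learning problem of [1] under proximal access to the regularizers. The disagreement between private regularizers enters the coefficient of $\sqrt T$ through its geometric mean with the scale of the losses. A splitting algorithm that sends one vector per link per round attains this rate. Randomization, longer messages, and additional local queries cannot improve it. Our lower bounds do not cover a fixed small number of hidden nodes, or agents that know their regularizers explicitly and are limited only by bandwidth.
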